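# A Short Convergence Analysis of an Augmented Lagrangian Merit Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gill, Murray, Saunders and Wright analyzed a sequential quadratic programming (SQP) method whose linesearch reduces an augmented Lagrangian in the variables, multipliers and slacks. We give a short proof of their theorem that the search directions tend to zero. As in the original argument, the subproblems are feasible, the iterates, directions and subproblem multipliers are bounded, and the Hessian approximations are bounded and uniformly positive definite. The penalty parameter may tend to infinity. No second-order conditions, strict complementarity or uniform lower bound on the steplength are used.

The theorem needs one correction: we show by an example that the method can cycle if the penalty parameter stays at zero. Our proof covers every other run that meets the assumptions, and covers that case too after a small change in the slack rule. We also recover convergence of the iterates when there are finitely many Kuhn-Tucker points, and of the multiplier estimates when, in addition, the active constraint gradients at the limit are linearly independent.

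**Keywords:** sequential quadratic programming, augmented Lagrangian, merit function, global convergence.

## 1. The Problem and Its Quadratic Subproblem

A linesearch SQP method must adjust its merit function while trying to reduce it. The main difficulty in proving convergence is that the adjustments may never end. This paper treats that difficulty for the algorithm NPSQP of Gill, Murray, Saunders and Wright [3], which is the theoretical model of the code NPSOL.

Consider the problem

$$\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)\qquad\text{subject to}\quad c(x)\ge 0,$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. We write $g$ for the gradient of $f$ and $A$ for the Jacobian of $c$. Norms are Euclidean, and inequalities and maxima of vectors are componentwise. We call $x^*$ a *Kuhn-Tucker point*, with multiplier $\lambda^*$, if

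$$g(x^*)=A(x^*)^T\lambda^*,\qquad c(x^*)\ge0,\qquad \lambda^*\ge0,\qquad c(x^*)^T\lambda^*=0. \tag{1.1}$$

A subscript $k$ marks quantities of iteration $k$, and is dropped when only one iteration is under discussion. Given an iterate $x$ and a symmetric positive-definite matrix $H$, the search direction $p$ solves

$$\underset{p\in\mathbb R^n}{\text{minimize}}\quad g^Tp+\tfrac12p^THp\qquad\text{subject to}\quad c+Ap\ge0. \tag{1.2}$$

Together with a multiplier vector $\mu$, it satisfies

$$g+Hp=A^T\mu,\qquad c+Ap\ge0,\qquad \mu\ge0,\qquad \mu^T(c+Ap)=0. \tag{1.3}$$

The first and last of these relations give

$$p^THp=-g^Tp-\mu^Tc. \tag{1.4}$$

The main theorem of [3], its Theorem 4.1, asserts that $p_k\to0$. Section 2 recalls the merit function and compares our argument with earlier ones. Section 3 gives the algorithm and the boundedness assumptions. Under these assumptions, Section 4 proves the theorem for all runs in which the penalty parameter becomes positive, and for all runs of a slightly amended algorithm. Section 5 shows that the theorem can fail for the unamended algorithm when the parameter stays at zero.

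## 2. Background on the Convergence Theory

### 2.1. The merit function

For a multiplier estimate $\lambda$, slacks $s\ge0$ and a penalty parameter $\rho\ge0$, the merit function of [3] is

$$L(x,\lambda,s,\rho)=f(x)-\lambda^T\big(c(x)-s\big)+\tfrac12\rho\|c(x)-s\|^2. \tag{2.1}$$

The linesearch moves from $(x,\lambda,s)$ toward $(x+p,\mu,c+Ap)$. Accordingly, put

$$r=c-s,\qquad \xi=\mu-\lambda,\qquad q=c+Ap-s,$$

$$\phi(\alpha,\rho)=L(x+\alpha p,\ \lambda+\alpha\xi,\ s+\alpha q,\ \rho).$$

Primes denote derivatives in $\alpha$. Since $Ap-q=-r$, we have $\phi'(0,\rho)=g^Tp+(\lambda-\xi)^Tr-\rho\|r\|^2$. Eliminating $g^Tp$ by (1.4) gives

$$\phi'(0,\rho)=-p^THp-\mu^Ts-2\xi^Tr-\rho\|r\|^2. \tag{2.2}$$

### 2.2. Earlier analyses

Schittkowski [9, 10] studied a joint linesearch in $x$ and $\lambda$, with a different merit function and penalty rule, and obtained convergence along a subsequence. Prieto [7] and Murray and Prieto [5] extended the approach of [3] to incompletely solved subproblems. Torrisi *et al.* [11] adapted it to a projected gradient method. The merit function and slack rule remain in use, for example in OpenSQP (Joshy and Hwang [4]).

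The closest work is [3] itself. Its proof builds, through nine lemmas, a lower bound on the steplength that holds even if $\rho_k\to\infty$. This requires a bound on $\rho_k\|r_k\|$ at every iteration. That bound comes from estimates for the iterations between successive increases of $\rho$, which depend in turn on active-set identification and a second-order error bound at the solution. We know of no earlier proof for NPSQP that avoids this route.

### 2.3. The present approach

Our proof rests on two observations.

First, an increase of the penalty parameter to $\rho_k$ raises the merit function by only $O(1/\rho_k)$. The parameter at least doubles each time, so these rises have a finite sum. As long as resetting the slacks adds no further rise, it follows that $\sum\alpha_k\|p_k\|^2<\infty$, where $\alpha_k$ is the steplength. It is irrelevant here whether $\rho_k$ is bounded.

Second, this finite sum traps the iterates near any limit point that is not a Kuhn-Tucker point. Near such a point the penalty parameter stays bounded, and the elementary linesearch argument gives a contradiction. Thus *the linesearch never has to be analyzed for unbounded $\rho$*. The local theory of [3, Lemma 4.1] and the estimates of [3, Lemmas 4.5–4.9] are not needed, and we do not reprove them.

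Several ingredients are borrowed. Identity (2.2) and our Lemma 4.1 come from [3, Lemmas 4.3–4.4]. Descent up to summable errors is a familiar device (cf. Robbins and Siegmund [8]). The trapping step follows the usual passage from "lim inf" to "lim" in trust-region theory (see Conn, Gould and Toint [1, Chapter 6]), and the linesearch argument is that of Wolfe [12]. Lemma 4.3 is a standard kind of stability estimate for quadratic programs (cf. Daniel [2]). Corollary 4.1 uses a classical argument found in Ortega and Rheinboldt [6, Chapter 14]. Everything we use is proved below.

## 3. The Algorithm and Its Assumptions

Throughout, we assume the following.

**(A1)** Every subproblem (1.2) encountered is feasible, and all $x_k$ and $x_k+p_k$ lie in a compact set $\Omega$.

**(A2)** The eigenvalues of all $H_k$ lie in a fixed interval $[\gamma,\Gamma]$ with $\gamma>0$.

**(A3)** The sequence $\{\mu_k\}$ is bounded.

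Assumption (A1) combines assumptions (i) and (v) of [3]. Assumptions (A2) and (A3) are the bounds that [3] draws from its assumptions (iii) and (iv), in the proofs of its Lemmas 4.8 and 4.2. We state them outright because (iii), word for word, bounds only the condition number from above, and the linear independence in (iv) must be understood as uniform in $k$ to give (A3). Neither the original proof nor ours treats runs in which these bounds fail.

The algorithm starts from $x_0$, with $\lambda_0=\mu_0$ and an initial penalty parameter $\rho_{-1}\ge0$, which is zero in [3]. Constants $0<\sigma\le\eta<\frac12$ are fixed. Iteration $k$ proceeds as follows.

1. Compute $p_k$ and $\mu_k$ from (1.2). If $p_k=0$, stop and return $(x_k,\mu_k)$, which satisfies (1.1).

2. Reset the slacks to
$$s_k=\begin{cases}\max(0,\ c_k-\lambda_k/\rho_{k-1})&\text{if }\rho_{k-1}>0,\\ \max(0,\ c_k)&\text{if }\rho_{k-1}=0.\end{cases} \tag{3.1}$$

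3. If $\phi_k'(0,\rho_{k-1})\le-\frac12p_k^TH_kp_k$, keep $\rho_k=\rho_{k-1}$. Otherwise set
$$\rho_k=\max(\hat\rho_k,\ 2\rho_{k-1}),\qquad \hat\rho_k=2\|\xi_k\|/\|r_k\|. \tag{3.2}$$
Write $\phi_k(\alpha)$ for $\phi_k(\alpha,\rho_k)$.

4. Take $\alpha_k=1$ if $\phi_k(1)\le\phi_k(0)+\sigma\phi_k'(0)$ and $\phi_k'(1)\le\eta|\phi_k'(0)|$. Otherwise take $\alpha_k\in(0,1)$ with $\phi_k(\alpha_k)\le\phi_k(0)+\sigma\alpha_k\phi_k'(0)$ and $|\phi_k'(\alpha_k)|\le\eta|\phi_k'(0)|$.

5. Set $x_{k+1}=x_k+\alpha_kp_k$ and $\lambda_{k+1}=\lambda_k+\alpha_k\xi_k$, and choose $H_{k+1}$.

The proof of Lemma 4.1 shows that $r_k\ne0$ in (3.2) and that $\phi_k'(0)<0$. Step 4 is then well defined: if the unit step is rejected, a minimizer of $\phi_k(\alpha)-\sigma\alpha\phi_k'(0)$ on $[0,1]$ is interior and meets both conditions. We use only these consequences of Step 4:

$$\phi_k(\alpha_k)\le\phi_k(0)+\sigma\alpha_k\phi_k'(0), \tag{3.3a}$$

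$$\alpha_k=1\quad\text{or}\quad\phi_k'(\alpha_k)\ge\eta\phi_k'(0). \tag{3.3b}$$

Each $\lambda_k$ is a convex combination of $\mu_0,\dots,\mu_k$, so $\lambda_k\ge0$.

The proof of [3, Theorem 4.1] asserts that Step 2 cannot raise the merit function. We need this only eventually:

$$L(x_{k+1},\lambda_{k+1},s_{k+1},\rho_k)\le\phi_k(\alpha_k)\quad\text{for all large }k. \tag{R}$$

*Property (R) holds automatically if some $\rho_k$ is positive.* Indeed, $\{\rho_k\}$ is nondecreasing, and for $\rho_k>0$ the vector $s_{k+1}$ minimizes the separable quadratic $L(x_{k+1},\lambda_{k+1},\cdot\,,\rho_k)$ over $s\ge0$. The slack it replaces is $(1-\alpha_k)s_k+\alpha_k(c_k+A_kp_k)\ge0$.

For $\rho_k=0$, the value given by (3.1) need not be a minimizer. However, $s=0$ is one, because $\lambda_{k+1}\ge0$. By the *amended algorithm* we mean the one that sets $s_k=0$ in the second case of (3.1). *Property (R) holds in every run of the amended algorithm.*

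## 4. Global Convergence

This section applies to both versions of the algorithm. We consider a run that does not stop, so that $p_k\neq0$ for all $k$. The letter $M$ denotes constants independent of $k$.

By (A3), $\{\lambda_k\}$ is bounded. Also $0\le s_k\le\max(0,c_k)$. With (A1), it follows that $x_k$, $p_k$, $\xi_k$, $s_k$, $q_k$ and $r_k$ are all bounded. Since $L$ is of class $C^2$ and affine in $\rho$,

$$|\phi_k''(\alpha)|\le M(1+\rho_k)\qquad\text{for }0\le\alpha\le1. \tag{4.1}$$

Let $I$ be the set of iterations at which (3.2) is used. The first lemma records the effect of the penalty rule.

**Lemma 4.1.** *Under* (A1)–(A3), $\phi_k'(0)\le-\frac12\gamma\|p_k\|^2$ *for all $k$, and*

$$\rho_k\|r_k\|\le M,\qquad \rho_k\|p_k\|^2\le M\qquad\text{for }k\in I. \tag{4.2}$$

**Proof.** For $k\notin I$, the first claim follows from the test in Step 3. For $k\in I$ the test fails, so (2.2) and $\mu^Ts\ge0$ give

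$$\tfrac12\gamma\|p\|^2+\rho_{k-1}\|r\|^2<2\|\xi\|\,\|r\|. \tag{4.3}$$

Hence $r\ne0$ and $\rho_{k-1}<\hat\rho_k$. By (3.2), $\hat\rho_k\le\rho_k\le2\hat\rho_k$, that is,

$$2\|\xi\|\le\rho_k\|r\|\le4\|\xi\|.$$

The left inequality and (2.2) give $\phi_k'(0)\le-p^THp$. The right inequality gives the first bound in (4.2). Multiplying (4.3) by $\rho_k$ then gives $\frac12\gamma\rho_k\|p\|^2\le8\|\xi\|^2$, which is the second. ∎

The next lemma is the key step. It accounts for all the increases of $\rho$ at once.

**Lemma 4.2.** *Under* (A1)–(A3) *and* (R), $\ \sum_k\alpha_k\|p_k\|^2<\infty$.

**Proof.** Step 3 raises the merit function by $\epsilon_k=\frac12(\rho_k-\rho_{k-1})\|r_k\|^2$. This is zero for $k\notin I$, and at most $M^2/(2\rho_k)$ for $k\in I$, by (4.2). Along $I$ the values $\rho_k$ are positive and at least double each time. Hence $\sum\epsilon_k<\infty$.

For large $k$, property (R), (3.3a) and Lemma 4.1 give

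$$\phi_{k+1}(0)\le\phi_k(\alpha_k)+\epsilon_{k+1}\le\phi_k(0)-\tfrac12\sigma\gamma\,\alpha_k\|p_k\|^2+\epsilon_{k+1}.$$

The values $\phi_k(0)\ge f_k-\lambda_k^Tr_k$ are bounded below, so summing over $k$ proves the lemma. ∎

The last lemma shows that the direction is short near a Kuhn-Tucker point.

**Lemma 4.3.** *Under* (A1)–(A3), *if $(x^*,\lambda^*)$ satisfies* (1.1), *then*

$$\|p_k\|^2\le M\|x_k-x^*\|\big(\|p_k\|+\|\mu_k-\lambda^*\|\big). \tag{4.4}$$

**Proof.** The quantities $(c+Ap)^T\lambda^*$ and $(\mu-\lambda^*)^Tc(x^*)=\mu^Tc(x^*)$ are nonnegative. Adding them to the right side of (1.4) gives

$$\gamma\|p\|^2\le(A^T\lambda^*-g)^Tp+(\lambda^*-\mu)^T\big(c-c(x^*)\big).$$

The functions $A(x)^T\lambda^*-g(x)$ and $c(x)-c(x^*)$ are of class $C^1$ and vanish at $x^*$. On $\Omega$ their norms are therefore at most $M\|x-x^*\|$. ∎

**Theorem 4.1.** *Assume* (A1)–(A3). *Suppose that some $\rho_k$ is positive, or that the amended algorithm is used, or more generally that* (R) *holds. Then every limit point of $\{x_k\}$ is a Kuhn-Tucker point, and*

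$$\lim_{k\to\infty}\|p_k\|=0.$$

**Proof.** Suppose that a limit point $z$ is not a Kuhn-Tucker point. Then there is a $\delta>0$ such that

$$\|p_k\|\ge\delta\quad\text{whenever}\quad\|x_k-z\|\le\delta. \tag{4.5}$$

Otherwise we could choose indices along which $x_k\to z$, $p_k\to0$ and, by (A3), $\mu_k$ converges. Then $H_kp_k\to0$ by (A2), and (1.3) would become (1.1) at $z$ in the limit.

By Lemma 4.2, we can choose $K$ with

$$\|x_K-z\|\le\tfrac12\delta\qquad\text{and}\qquad\sum_{k\ge K}\alpha_k\|p_k\|^2\le\tfrac12\delta^2.$$

If $x_K,\dots,x_k$ all lie within $\delta$ of $z$, then (4.5) gives

$$\|x_{k+1}-z\|\le\frac\delta2+\sum_{j=K}^k\alpha_j\|p_j\|\le\frac\delta2+\frac1\delta\sum_{j=K}^k\alpha_j\|p_j\|^2\le\delta.$$

By induction the iterates stay within $\delta$ of $z$, and so $\|p_k\|\ge\delta$ for all $k\ge K$.

By (4.2), any increase at an iteration $k\ge K$ produces a value $\rho_k\le M/\delta^2$. Thus $\{\rho_k\}$ is bounded, and (4.1) gives a constant $B>0$ with $|\phi_k''|\le B$ on $[0,1]$ for all $k$. For $k\ge K$, condition (3.3b) and Lemma 4.1 now show that either $\alpha_k=1$ or

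$$B\alpha_k\ge\phi_k'(\alpha_k)-\phi_k'(0)\ge(1-\eta)|\phi_k'(0)|\ge\tfrac12(1-\eta)\gamma\delta^2.$$

Hence $\alpha_k\|p_k\|^2$ is bounded away from zero, contrary to Lemma 4.2. So every limit point is a Kuhn-Tucker point.

Finally, every subsequence of $\{x_k\}$ has a further subsequence that converges to a Kuhn-Tucker point. Along it, $p_k\to0$ by (4.4), since the last factor there is bounded. Therefore the whole sequence $\{p_k\}$ tends to zero. ∎

This completes the proof of the main theorem. We next recover the two results that accompany it in [3]. That paper assumes finitely many solutions, and its Lemma 4.1 treats Kuhn-Tucker points as solutions.

**Corollary 4.1.** *Under the hypotheses of Theorem* 4.1, *if $\Omega$ contains only finitely many Kuhn-Tucker points, then $x_k$ converges to one of them.*

**Proof.** Choose $\epsilon>0$ so that these points are more than $3\epsilon$ apart. By Theorem 4.1, for large $k$ the iterate $x_k$ is within $\epsilon$ of one of them, and $\|x_{k+1}-x_k\|<\epsilon$. The nearby point is therefore eventually the same for all $k$, and it is the only limit point. ∎

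The proof of [3, Theorem 4.2], on the multiplier estimates, uses independence of the active gradients and the uniform lower bound on $\alpha_k$. In place of that bound it is enough to have $\sum\alpha_k=\infty$, which is forced by the convergence of $x_k$.

**Theorem 4.2.** *Assume* (A1)–(A3). *Suppose that $x_k$ converges to a Kuhn-Tucker point $x^*$, with multiplier $\lambda^*$, at which the gradients of the active constraints are linearly independent. Then $\mu_k\to\lambda^*$ and $\lambda_k\to\lambda^*$.*

**Proof.** Put $d_k=\|x_k-x^*\|$. By (4.4), $p_k\to0$, and also $d_k>0$ because $p_k\ne0$. For large $k$, a constraint inactive at $x^*$ is therefore inactive in (1.2), and the corresponding component of $\mu_k-\lambda^*$ is zero. From (1.1) and (1.3),

$$A(x^*)^T(\mu_k-\lambda^*)=\big(A(x^*)-A_k\big)^T\mu_k+g_k-g(x^*)+H_kp_k.$$

Linear independence gives $\|\mu_k-\lambda^*\|\le M(d_k+\|p_k\|)$ for large $k$. In particular, $\mu_k\to\lambda^*$.

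Substituting this bound in (4.4) gives $\|p_k\|^2\le Md_k(d_k+\|p_k\|)$, so $\|p_k\|\le Cd_k$ for some constant $C$. Thus, for large $k$,

$$d_{k+1}\ge d_k-\alpha_k\|p_k\|\ge(1-C\alpha_k)d_k.$$

If $\sum\alpha_k$ were finite, a tail of the product $\prod(1-C\alpha_k)$ would have positive factors and a positive limit, contradicting $d_k\to0$. Hence $\sum\alpha_k=\infty$.

Given $\epsilon>0$, we have $\|\mu_k-\lambda^*\|\le\epsilon$ for large $k$. Since $\lambda_{k+1}=(1-\alpha_k)\lambda_k+\alpha_k\mu_k$, it follows that

$$\|\lambda_{k+1}-\lambda^*\|-\epsilon\le(1-\alpha_k)\big(\|\lambda_k-\lambda^*\|-\epsilon\big).$$

Every tail of $\prod(1-\alpha_k)$ is zero, so $\limsup\|\lambda_k-\lambda^*\|\le\epsilon$. As $\epsilon$ is arbitrary, $\lambda_k\to\lambda^*$. ∎

## 5. Cycling with a Zero Penalty Parameter

Under (A1)–(A3), Theorem 4.1 omits only those runs of the unamended algorithm in which $\rho_k=0$ for all $k$ and the slack reset raises the merit function infinitely often. The statement of [3, Theorem 4.1] includes such runs, but it can fail for them.

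Take $n=m=1$ and

$$f(x)=2x^2,\qquad c(x)=x^2+3,\qquad H_k=1,\qquad x_0=-1,\qquad\rho_{-1}=0.$$

The first subproblem minimizes $-4p+\frac12p^2$ subject to $4-2p\ge0$. Its solution is $p_0=2$, with $\mu_0=\lambda_0=1$. Rule (3.1) gives $s_0=4$, so $r_0=\xi_0=0$ and $q_0=-4$. Therefore

$$\phi_0(\alpha,0)=2(2\alpha-1)^2-\big((2\alpha-1)^2+3-(4-4\alpha)\big)=2-8\alpha+4\alpha^2.$$

The initial slope is $-8\le-\frac12p_0^2$, so $\rho_0=0$. The unit step is accepted, because $\phi_0(1)-\phi_0(0)=-4\le-8\sigma$ and $\phi_0'(1)=0$. Thus $x_1=1$ and $\lambda_1=1$.

Since $f$ and $c$ are even, the next iteration is the mirror image of this one. For all $k$,

$$x_k=(-1)^{k+1},\qquad |p_k|=2,\qquad\lambda_k=\mu_k=1,\qquad\rho_k=0.$$

Each linesearch lowers the merit function from $2$ to $-2$, and each slack reset restores it to $2$.

All the assumptions of [3] hold for this run, as do (A1)–(A3), with $\Omega=[-1,1]$. Each subproblem has one active constraint, with a nonzero gradient and a positive multiplier. The only Kuhn-Tucker point is $x^*=0$, where the constraint is inactive and $f''>0$. The exception in Theorem 4.1 therefore cannot simply be dropped. It disappears if the algorithm starts with any $\rho_{-1}>0$, or if it uses zero slacks while the penalty parameter is zero. The example concerns NPSQP as stated, and we make no claim about its software implementations.

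## References

[1] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[2] J. W. Daniel, *Stability of the solution of definite quadratic programs*, Math. Program., 5 (1973), pp. 41–53.

[3] P. E. Gill, W. Murray, M. A. Saunders, and M. H. Wright, *Some theoretical properties of an augmented Lagrangian merit function*, Report SOL 86-6R, Stanford University, 1986.

[4] A. J. Joshy and J. T. Hwang, *OpenSQP: a reconfigurable open-source SQP algorithm in Python for nonlinear optimization*, arXiv:2512.05392, 2025.

[5] W. Murray and F. J. Prieto, *A sequential quadratic programming algorithm using an incomplete solution of the subproblem*, Report SOL 90-12, Stanford University, 1990; SIAM J. Optim., 5 (1995), pp. 590–640.

[6] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

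[7] F. J. Prieto, *Sequential quadratic programming algorithms for optimization*, Report SOL 89-7, Stanford University, 1989.

[8] H. Robbins and D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, in Optimizing Methods in Statistics, J. S. Rustagi, ed., Academic Press, New York, 1971, pp. 233–257.

[9] K. Schittkowski, *The nonlinear programming method of Wilson, Han, and Powell with an augmented Lagrangian type line search function*, Numer. Math., 38 (1981), pp. 83–127.

[10] K. Schittkowski, *On the convergence of a sequential quadratic programming method with an augmented Lagrangian line search function*, Math. Operationsforsch. Statist., Ser. Optim., 14 (1983), pp. 197–216.

[11] G. Torrisi, S. Grammatico, R. S. Smith, and M. Morari, *A projected gradient and constraint linearization method for nonlinear model predictive control*, arXiv:1610.06834, 2016.

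[12] P. Wolfe, *Convergence conditions for ascent methods*, SIAM Rev., 11 (1969), pp. 226–235.
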